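\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Micro-macro Markov chain Monte Carlo with direct reconstruction: absence of hidden slow modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The micro-macro Markov chain Monte Carlo method (mM-MCMC) samples a Gibbs measure by moving a low-dimensional reaction coordinate and redrawing all other degrees of freedom from a reconstruction distribution. Its performance is judged from histograms and averages of the reaction coordinate. We ask whether the molecule can converge much more slowly than its reaction coordinate does. We prove that it cannot, however poor the reconstruction and the approximate free energy are. The mixing time of the full chain is at most twice that of the reaction coordinate at half the tolerance, and the factor two is sharp. The worst-case correlations of both decay at the same polynomial, stretched exponential or exponential rate. The worst-case variance over all observables bounded by one is at most 15 times that over functions of the reaction coordinate, for every run length. Finally, if the approximate free energy exceeds the true one by at most a constant, the autocorrelations of one typical smoothed histogram bin determine the entire spectrum of the microscopic transition operator. A counterexample shows that this last hypothesis cannot be dropped.
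\end{abstract}

\section{Introduction}

Equilibrium properties of a molecule with configuration $x\in\mathbb{R}^d$ and potential energy $V$ are averages under the Gibbs measure
\[
\mu(dx)\propto\exp(-\beta V(x))\,dx .
\]
They are commonly computed by Markov chain Monte Carlo (MCMC). Stiff bonds force a local sampler to take small steps, while changes of conformation need large ones. Many methods therefore single out a \emph{reaction coordinate} $z=\xi(x)$ of low dimension and accelerate the sampling of $z$.

Such methods share a well-known risk. A slow degree of freedom may lie inside the level sets of $\xi$, so that $z$ equilibrates long before $x$ does. The theory usually excludes this by hypothesis, for instance through a uniform logarithmic Sobolev inequality on the level sets~\cite{LL}.

Vandecasteele and Samaey~\cite{VS} introduced the micro-macro MCMC method (mM-MCMC) with direct reconstruction. It makes a Metropolis--Hastings move in $z$ for an approximate free energy. If that move is accepted, it draws a configuration on the new level set and subjects it to a second test. They bound its rate of convergence by that of the macroscopic sampler when the free energy and the reconstruction are exact and the range of $\xi$ is compact, and they leave the other cases open. All histograms and efficiency gains in~\cite{VS} concern the reaction coordinate.

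In this manuscript, we ask what the reaction coordinate of mM-MCMC reveals about the rest of the molecule. We compare the chain $X_n$ with its own reaction coordinate $Z_n=\xi(X_n)$, which is in general not a Markov chain. There are four results.
\begin{itemize}
\item[(i)] The total variation mixing times satisfy $t_\xi(\varepsilon)\le t(\varepsilon)\le 2\,t_\xi(\varepsilon/2)$ (Theorem~\ref{thm:tv}).
\item[(ii)] The worst-case correlations of $X_n$ and $Z_n$ decay at the same rate, geometric or not (Theorem~\ref{thm:corr}).
\item[(iii)] The worst-case variances of averages of bounded observables agree up to an absolute constant, for every run length (Theorem~\ref{thm:var}).
\item[(iv)] The autocorrelations of a single function of $Z_n$ determine the whole spectrum of the transition operator (Theorem~\ref{thm:spec}).
\end{itemize}
Beyond the positivity of densities that makes the method well defined, (i)--(iii) assume nothing about the potential, the reaction coordinate or the two approximations. Result (iv) needs a one-sided bound on the error in the free energy, and nothing more about the reconstruction.

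Two properties of the method explain this. First, the states on one level set are totally ordered by an importance weight, and a lighter state makes every move of a heavier one with at least the same probability. The chain can therefore remember its position within a level set for long only by rejecting. Second, a rejection freezes a continuously distributed reaction coordinate, so it shows at the macroscopic level.

A classical tool for comparing a chain with a statistic is de-initialisation~\cite{RR}, recently extended to Wasserstein distances~\cite{Has}. It requires the law of $X_n$ given the statistic not to depend on $X_0$, which fails for inexact reconstruction. In general, a statistic can mix much faster than the chain~\cite{RRJW}, no finite list of expectations certifies convergence~\cite{Smola}, and White~\cite[Question~22]{White} asks what the mixing of statistics implies for the full chain.

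The mM-MCMC method is also a delayed-acceptance~\cite{CF} pseudo-marginal~\cite{AR} algorithm. Pseudo-marginal chains have been compared with an ideal marginal chain for bounded weights~\cite{AV}, for weights with second moments~\cite{DL,Sher}, and under tail conditions~\cite{ALPW}. Those bounds necessarily deteriorate with the weights. We compare with the observed process instead and obtain absolute constants. We know of no earlier comparison of this kind. Our spectral arguments build on the triangular structure that Liu~\cite{Liu} used to diagonalise the independence sampler; see~\cite{Gas} for continuous state spaces. That long runs of rejections obstruct fast convergence is classical~\cite{RT}.

Section~\ref{sec:rc} defines the quantities that we compare. Section~\ref{sec:method} recalls the method and proves the two properties above. Section~\ref{sec:conv} contains the theorems. In Section~\ref{sec:ex}, solvable examples test their constants and hypotheses. Section~\ref{sec:concl} concludes.

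\section{Reaction coordinates and measures of convergence}\label{sec:rc}

We first introduce macroscopic observables (Section~\ref{subsec:obs}) and then give each measure of convergence a microscopic and a macroscopic version (Section~\ref{subsec:meas}).

\subsection{Macroscopic observables}\label{subsec:obs}

Let $\mu$ be a probability measure on a standard Borel space $\X$, typically $\mathbb{R}^d$. A reaction coordinate is a measurable map $\xi$ from $\X$ to a Borel set $H\subset\mathbb{R}^\ell$. We write $\Sigma(z)=\xi^{-1}(z)$ for its level sets and $\xi\sigma$ for the image of a measure $\sigma$. The exact macroscopic distribution is $\mu_0=\xi\mu$, and the exact reconstruction distribution $\nu(\cdot|z)$ is the conditional law of $\mu$ on $\Sigma(z)$.

The norms $\norm{\cdot}_1$, $\norm{\cdot}_2$ and the inner product $\ip{\cdot}{\cdot}$ refer to $\mu$, and $L^2_0$ is the space of square integrable functions with mean zero. For a finite signed measure, $\norm{\sigma}$ is the total mass of $|\sigma|$, and $\norm{\sigma}_{TV}=\norm{\sigma}/2$. Conditional expectation given $\xi$ is the orthogonal projection
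\[
\Pi g(x)=\int g\,d\nu(\cdot|\xi(x)).
\]
Let $\F$ be the set of measurable functions $\X\to[-1,1]$. The \emph{macroscopic observables} $\F_\xi\subset\F$ are those that depend on $\xi(x)$ only.

\subsection{Microscopic and macroscopic convergence}\label{subsec:meas}

Let $X_n$ be a Markov chain with a $\mu$-reversible kernel $\K$, and let $Z_n=\xi(X_n)$. The distances to equilibrium are
\[
d(n)=\sup_x\norm{\K^n(x,\cdot)-\mu}_{TV},\qquad
d_\xi(n)=\sup_x\norm{\xi\K^n(x,\cdot)-\mu_0}_{TV}.
\]
Both are nonincreasing, because $\K^{n+1}(x,\cdot)$ is a mixture of the measures $\K^n(y,\cdot)$. The mixing times $t(\varepsilon)$ and $t_\xi(\varepsilon)$ are the first $n\ge1$ at which they are at most $\varepsilon$.

All variances and covariances refer to the stationary chain. For $F\in L^2(\mu)$, let $\varrho_F$ be the spectral measure of $F-\mu(F)$ for the self-adjoint operator $\K$. It is the unique measure on $[-1,1]$ with
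\[
\Cov(F(X_0),F(X_n))=\int s^n\,\varrho_F(ds),\qquad n\ge0 .
\]
We measure the decay of correlations by
\[
c(n)=\sup_{F\in\F}\Cov(F(X_0),F(X_{2n}))=\sup_{F\in\F}\norm{\K^nF-\mu(F)}_2^2 .
\]
The efficiency criterion of~\cite{VS} rests on the scaled variance
\[
V_N(F)=N\Var\Big(\frac1N\sum_{n=1}^NF(X_n)\Big)=\int\varphi_N\,d\varrho_F,
\qquad \varphi_N(s)=\sum_{k\in\mathbb{Z}}\Big(1-\frac{|k|}N\Big)^+s^{|k|}.
\]
Its limit is $V_\infty(F)=\int\frac{1+s}{1-s}\,\varrho_F(ds)\in[0,\infty]$, see~\cite{KV}. We put $v(N)=\sup_{F\in\F}V_N(F)$.

Replacing $\F$ by $\F_\xi$ defines $c_\xi(n)$ and $v_\xi(N)$. Clearly $d_\xi\le d$, $c_\xi\le c$ and $v_\xi\le v$. Our aim is to reverse these inequalities.

\section{Micro-macro Markov chain Monte Carlo method}\label{sec:method}

We recall the method in Section~\ref{subsec:kernel}. Sections~\ref{subsec:rej} and~\ref{subsec:contr} establish the two properties on which the analysis rests.

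\subsection{The transition kernel}\label{subsec:kernel}

The method uses an approximate macroscopic density $\bar\mu_0$, positive on $H$ and zero elsewhere, a proposal density $q_0(\cdot|z)$ on $\mathbb{R}^\ell$, and a reconstruction distribution $\bar\nu(\cdot|z)$ on $\Sigma(z)$. Both densities are with respect to Lebesgue measure, and $\bar\mu_0$ need not have finite integral. Put $\bar\mu(dx)=\int_H\bar\nu(dx|z)\bar\mu_0(z)\,dz$. Our standing assumption is that
\begin{equation}\label{eq:w}
\mu(dx)=w(x)\,\bar\mu(dx),\qquad 0<w(x)<\infty .
\end{equation}
Then $\mu_0$ has the positive density $h\bar\mu_0$ on $H$, where $h(z)=\int w\,d\bar\nu(\cdot|z)$, and $\nu(\cdot|z)=w\,\bar\nu(\cdot|z)/h(z)$.

From the state $x$, one step proceeds as follows.
\begin{itemize}
\item[(i)] \textbf{Restriction.} Set $z=\xi(x)$.
\item[(ii)] \textbf{Macroscopic proposal.} Draw $z'\sim q_0(\cdot|z)$. Continue with probability
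\[
\alpha_{CG}(z'|z)=\min\Big\{1,\frac{\bar\mu_0(z')q_0(z|z')}{\bar\mu_0(z)q_0(z'|z)}\Big\},
\]
and otherwise stay at $x$.
\item[(iii)] \textbf{Reconstruction.} Draw $x'\sim\bar\nu(\cdot|z')$. Move to $x'$ with probability $\min\{1,w(x')/w(x)\}$, and otherwise stay at $x$.
\end{itemize}
The states that reach the second test are described by the sub-Markov kernel
\[
Q(z,dx')=\int_H\bar\nu(dx'|z')\,\alpha_{CG}(z'|z)\,q_0(z'|z)\,dz' .
\]
With $J(z,z')=\min\{\bar\mu_0(z)q_0(z'|z),\bar\mu_0(z')q_0(z|z')\}$, the measure
\begin{equation}\label{eq:sym}
\bar\mu(dx)\,Q(\xi(x),dx')=\iint J(z,z')\,\bar\nu(dx|z)\,\bar\nu(dx'|z')\,dz\,dz'
\end{equation}
is symmetric in $x$ and $x'$. For $t>0$, define
\[
A_t(z,dx')=\min\{1,w(x')/t\}\,Q(z,dx'),
\]
and let $A_0=Q$. The measures $A_t(z,\cdot)$ decrease with $t$. Their mass $a_z(t)$ is continuous on $[0,\infty)$ and tends to zero at infinity. The mM-MCMC kernel is
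\begin{equation}\label{eq:K}
\K(x,dx')=A_{w(x)}(\xi(x),dx')+r(x)\,\delta_x(dx'),\qquad r(x)=1-a_{\xi(x)}(w(x)),
\end{equation}
where $r(x)$ is the probability of a rejection at either level. By~\eqref{eq:sym}, $\K$ is $\mu$-reversible. From now on, $\K$ denotes this kernel.

\begin{remark}
Take $\bar\mu_0=1$ and $q_0$ symmetric, and let $x$ consist of $z$ and the random numbers behind a positive unbiased estimate $w(x)$ of a target density at $z$. Then~\eqref{eq:K} is the pseudo-marginal Metropolis algorithm~\cite{AR}, and $h$ is the target density. All results below cover this case.
\end{remark}

\subsection{Rejections are visible at the macroscopic level}\label{subsec:rej}

Since $q_0$ is a density, almost surely no proposal $z'$ equals $Z_0$. Hence $Z_n=Z_0$ exactly when the first $n$ steps are rejections:
\begin{equation}\label{eq:atom}
\mathbb{P}(Z_n=Z_0\mid X_0=x)=r(x)^n .
\end{equation}
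We also need a spectral form of this observation.

\begin{lemma}\label{lem:rej}
For every continuous $\varphi:[-1,1]\to\mathbb{R}$,
\[
\int\varphi(r)\,d\mu\le\sup_{f\in\F_\xi}\int\varphi\,d\varrho_f .
\]
\end{lemma}

\begin{proof}
Partition $\mathbb{R}^\ell$ into dyadic cubes $C$ of side $2^{-j}$ and give the cubes independent fair signs. Let $f_j(x)$ be the sign of the cube containing $\xi(x)$. Averaging over the signs gives
\[
\mathbb{E}\int s^n\,\varrho_{f_j}(ds)=\mathbb{P}(Z_0\text{ and }Z_n\text{ lie in the same cube})-\sum_C\mu_0(C)^2 .
\]
As $j\to\infty$, the first term tends to $\int r^n\,d\mu$ by~\eqref{eq:atom}. The second tends to zero, because $\mu_0$ has no atoms. All $\varrho_{f_j}$ have mass at most one, so polynomial approximation gives $\mathbb{E}\int\varphi\,d\varrho_{f_j}\to\int\varphi(r)\,d\mu$. Each of these averages is at most the supremum.
\end{proof}

\subsection{Contraction within the level sets}\label{subsec:contr}

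The next lemma applies the classical minorisation argument on each level set separately.

\begin{lemma}\label{lem:contr}
For every finite signed measure $\sigma$ on $\X$ and every $\kappa\in[0,1]$,
\[
\norm{\sigma\K}\le\kappa\norm{\sigma}+(1-\kappa)\norm{\xi\sigma}+2\int(r-\kappa)^+\,d|\sigma| .
\]
\end{lemma}

\begin{proof}
The case $\kappa=1$ is trivial. Otherwise, let $\tau(z)=\min\{t\ge0:a_z(t)\le1-\kappa\}$, which is measurable in $z$. Put $B(z,\cdot)=A_{\tau(z)}(z,\cdot)$ and let $b(z)\le1-\kappa$ be its mass.

Fix $x\in\Sigma(z)$. One of the measures $A_{w(x)}(z,\cdot)$ and $B(z,\cdot)$ dominates the other, so their difference has norm $|1-r(x)-b(z)|$. If $b(z)=1-\kappa$, this equals $|r(x)-\kappa|$. If $b(z)<1-\kappa$, then $\tau(z)=0$ by continuity, so $1-r(x)\le b(z)<1-\kappa$, and the norm is at most $|r(x)-\kappa|$. In both cases,
\[
\norm{\K(x,\cdot)-B(\xi(x),\cdot)}\le r(x)+|r(x)-\kappa|=\kappa+2(r(x)-\kappa)^+ .
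\]
The claim follows from
\[
\sigma\K=\int\sigma(dx)\,\big[\K(x,\cdot)-B(\xi(x),\cdot)\big]+\int\xi\sigma(dz)\,B(z,\cdot).\qedhere
\]
\end{proof}

\section{Convergence of mM-MCMC from the reaction coordinate}\label{sec:conv}

We treat mixing times, correlations, variances and the spectrum in turn. The first three theorems hold for every kernel of Section~\ref{subsec:kernel}.

\subsection{Mixing time}

\begin{theorem}\label{thm:tv}
Let $\kappa=\sup_x r(x)$. For every $x$ and $n\ge1$,
\begin{equation}\label{eq:onestart}
\norm{\K^n(x,\cdot)-\mu}_{TV}\le\kappa^n+(1-\kappa)\sum_{j=0}^{n-1}\kappa^{n-1-j}\,\norm{\xi\K^j(x,\cdot)-\mu_0}_{TV}.
\end{equation}
For all $n,m\ge1$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:tv}
d(n+m)\le d_\xi(n)+d_\xi(n)^{m/n},\qquad t_\xi(\varepsilon)\le t(\varepsilon)\le2\,t_\xi(\varepsilon/2).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:onestart} is a counterpart of~\cite[Theorem~2]{VS} without exact reconstruction or compactness. The actual law of $Z_j$ takes the place of the macroscopic sampler, and Section~\ref{subsec:ex1} shows why it must. The bounds~\eqref{eq:tv} involve the reaction coordinate alone. The factor $2$ is optimal (Section~\ref{subsec:ex2}).

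\begin{proof}
Let $\sigma_j=\K^j(x,\cdot)-\mu$. For this $\kappa$, the last term in Lemma~\ref{lem:contr} vanishes, so
\[
\norm{\sigma_{j+1}}_{TV}\le\kappa\norm{\sigma_j}_{TV}+(1-\kappa)\norm{\xi\sigma_j}_{TV}.
\]
Iterating from $j=0$ gives~\eqref{eq:onestart}. Iterating from $j=n$ and using that $d_\xi$ is nonincreasing gives $d(n+m)\le\kappa^m+d_\xi(n)$. By~\eqref{eq:atom}, the measure $\xi\K^n(x,\cdot)$ has an atom of mass $r(x)^n$, while $\mu_0$ has none. Hence $\kappa^n\le d_\xi(n)$, which proves the first bound in~\eqref{eq:tv}. For $m=n$, it reads $d(2n)\le2d_\xi(n)$ and gives the second.
\end{proof}

\subsection{Decay of correlations}

A reconstruction distribution with too light tails makes $w$ unbounded on level sets. Then $\sup r=1$ and both mixing times are infinite. The next theorem remains informative in this regime.

\begin{theorem}\label{thm:corr}
For all $n\ge1$ and $m\ge n+2$,
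\[
c(m)\le72\Big(\frac m{m-n}\Big)^3c_\xi(n).
\]
\end{theorem}

\begin{proof}
Put $e=c_\xi(n)^{1/2}$. For $\lambda\in(0,1)$, let $P_\lambda$ be the spectral projection of $\K$ on $L^2_0$ for the set $\{|s|\ge\lambda\}$. Let $\mathcal{B}_\lambda$ be the unit ball of its range, and
\[
M(\lambda)=\sup_{g\in\mathcal{B}_\lambda}\norm{g}_1\le1 .
\]
By the spectral theorem, $\lambda\mathcal{B}_\lambda\subset\K\mathcal{B}_\lambda$.

Take $g\in\mathcal{B}_\lambda$ and write $g=\lambda^{-n}\K^n\tilde g$ with $\tilde g\in\mathcal{B}_\lambda$. With $f=\operatorname{sign}\Pi g\in\F_\xi$,
\[
\norm{\Pi g}_1=\ip fg=\lambda^{-n}\ip{\K^nf-\mu(f)}{\tilde g}\le\lambda^{-n}e .
\]
Lemma~\ref{lem:rej} with $\varphi(s)=s^{2n}$ gives $\norm{r^n}_2\le e$. For $0<\kappa<\lambda$, we also have
\[
(r-\kappa)^+\le(1-\kappa)\,r\,\one_{\{r>\kappa\}}\le(1-\kappa)\,\kappa^{1-n}r^n .
\]
Apply Lemma~\ref{lem:contr} to $\sigma=g\mu$, for which $\sigma\K=(\K g)\mu$ and $\norm{\xi\sigma}=\norm{\Pi g}_1$. The Cauchy--Schwarz inequality yields
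\[
\norm{\K g}_1\le\kappa M(\lambda)+(1-\kappa)\big(\lambda^{-n}+2\kappa^{1-n}\big)e .
\]
The supremum of the left side over $g\in\mathcal{B}_\lambda$ is at least $\lambda M(\lambda)$. Therefore
\[
M(\lambda)\le\frac{1-\kappa}{\lambda-\kappa}\big(\lambda^{-n}+2\kappa^{1-n}\big)e .
\]
Let $k=m-n\ge2$, $\eta=k/(2n)$ and $\kappa=\lambda^{1+\eta}$. Concavity of $y\mapsto1-\lambda^y$ gives
\[
\frac{1-\kappa}{\lambda-\kappa}=\frac1\lambda\,\frac{1-\lambda^{1+\eta}}{1-\lambda^\eta}\le\frac{1+\eta}{\lambda\eta}\le\frac{2m}{\lambda k}.
\]
Both $n+1$ and $1+(1+\eta)(n-1)$ are at most $n+k/2$, so $M(\lambda)\le(6m/k)\,\lambda^{-n-k/2}e$.

Finally, every $F\in\F$ satisfies $\norm{P_\lambda(F-\mu(F))}_2=\sup_{g\in\mathcal{B}_\lambda}\ip Fg\le M(\lambda)$. Hence
\[
\int s^{2m}\,\varrho_F(ds)\le\int_0^12m\lambda^{2m-1}M(\lambda)^2\,d\lambda
\le\frac{72m^3e^2}{k^2}\int_0^1\lambda^{k-1}\,d\lambda=\frac{72m^3}{k^3}\,e^2.\qedhere
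\]
\end{proof}

The choice $m=2n$ shows that $c(n)=O(n^{-a})$ if and only if $c_\xi(n)=O(n^{-a})$. The choice $m=n+2$ shows that $n^{-a}\log c(n)$ and $n^{-a}\log c_\xi(n)$ have the same upper and lower limits for each $a\in(0,1]$. Since bounded functions are dense in $L^2(\mu)$, the case $a=1$ gives
\[
\lim_{n\to\infty}c_\xi(n)^{1/(2n)}=\norm{\K}_{L^2_0\to L^2_0}.
\]
The reaction coordinate thus determines the absolute spectral gap exactly.

\subsection{Variance of averages}

\begin{theorem}\label{thm:var}
For every $N\ge1$, we have $v(N)\le15\,v_\xi(N)$. Moreover, $v(\infty)\le9\,v_\xi(\infty)$.
\end{theorem}

A stationary run that estimates every macroscopic observable in $\F_\xi$ with standard deviation at most $\varepsilon$ therefore estimates every observable in $\F$ with standard deviation at most $4\varepsilon$. Neither constant in the theorem can be taken below $4$ (Section~\ref{subsec:ex3}).

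The proof relies on a lower bound for the Dirichlet form. For $u\in[0,1]$, let $R_u$ be the orthogonal projection of $L^2(\mu)$ onto
\[
\{g:\ \Pi g=0\ \text{ and }\ g=0\text{ on }\{r>u\}\}.
\]
Explicitly, $R_ug=(g-g_u)\one_{\{r\le u\}}$. Here $g_u(x)$ is the mean of $g$ under $\nu(\cdot|\xi(x))$ conditioned on $\{r\le u\}$, and is zero if that event is null. In Appendix~\ref{app}, we prove that
\begin{equation}\label{eq:dir}
\ip g{(I-\K)g}\ge\int_0^1\norm{R_ug}_2^2\,du,\qquad g\in L^2(\mu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
On $\ker\Pi$, the projections $R_u$ increase, are right-continuous, and end at $R_1=I$. They are thus the spectral family of the operator $S=\int_0^1(I-R_u)\,du$ on $\ker\Pi$. For $\gamma\in[0,1)$ and $g^\perp=g-\Pi g$, inequality~\eqref{eq:dir} gives
\[
\ip g{(I-\gamma\K)g}\ge\ip{g^\perp}{(I-\gamma S)g^\perp}.
\]
A positive invertible operator $L$ satisfies $\ip G{L^{-1}G}=\sup_g\,[2\ip Gg-\ip g{Lg}]$. It follows that $\ip G{(I-\gamma\K)^{-1}G}\le\ip G{(I-\gamma S)^{-1}G}$ for $G\in\ker\Pi$. Define
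\[
\chi_\gamma(s)=\frac2{1-\gamma s}-1=\sum_{k\in\mathbb{Z}}(\gamma s)^{|k|},\qquad W_\gamma(F)=\int\chi_\gamma\,d\varrho_F .
\]
For $G\in\ker\Pi$, we obtain
\[
W_\gamma(G)\le\ip G{\chi_\gamma(S)G}=\norm G_2^2+\int_0^1\chi_\gamma'(u)\,\norm{G-R_uG}_2^2\,du .
\]

Now let $F\in\F$ and $G=F-\Pi F$, so that $\Pi F\in\F_\xi$ and $\norm G_2\le1$. Since $G=(I-\Pi)(F-F_u)$ and $R_uG=R_uF\in\ker\Pi$,
\[
G-R_uG=(I-\Pi)\big[(F-F_u)\one_{\{r>u\}}\big].
\]
Its squared norm is at most $4\mu(r>u)$. Therefore
\begin{equation}\label{eq:WG}
W_\gamma(G)\le4\int\chi_\gamma(r)\,d\mu-3 .
\end{equation}

\emph{Infinite runs.} By Lemma~\ref{lem:rej} and~\eqref{eq:WG}, $W_\gamma(G)\le4\sup_{\F_\xi}W_\gamma$. Since $W_\gamma^{1/2}$ is a seminorm, $W_\gamma(F)\le9\sup_{\F_\xi}W_\gamma$. The inequality $1-\gamma s\ge\gamma(1-s)$ gives $\sup_{\F_\xi}W_\gamma\le(v_\xi(\infty)+1-\gamma)/\gamma$. Letting $\gamma\to1$ and using Fatou's lemma, we find $V_\infty(F)\le9v_\xi(\infty)$.

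\emph{Finite runs.} Take $\gamma=1-1/N$. We claim that
\begin{equation}\label{eq:fejer}
\varphi_N\le\chi_\gamma+1\ \text{ on }[-1,1],\qquad \chi_\gamma\le2\varphi_N\ \text{ on }[0,1].
\end{equation}
For $s\ge0$, the first bound follows from $(1-k/N)^+\le\gamma^k$. For $s<0$, the series for $\varphi_N$ alternates, so $\varphi_N\le1$, while $\chi_\gamma\ge0$. For the second bound, the sequence $e_k=2(1-k/N)^+-\gamma^k$ is positive at $0$, concave on $\{0,\dots,N\}$, and nonpositive from $N$ on. Hence there is a $k_0$ with $e_k\ge0$ for $k\le k_0$ and $e_k\le0$ for $k>k_0$. It follows that
\[
\sum_{k\in\mathbb{Z}}e_{|k|}s^{|k|}\ge s^{k_0}\sum_{k\in\mathbb{Z}}e_{|k|}=s^{k_0}\big(2N-(2N-1)\big)\ge0,
\]
which proves the claim. Combining~\eqref{eq:WG}, \eqref{eq:fejer} and Lemma~\ref{lem:rej},
\[
V_N(G)\le W_\gamma(G)+1\le8\int\varphi_N(r)\,d\mu\le8\,v_\xi(N).
\]
Since $V_N^{1/2}$ is a seminorm, $V_N(F)\le(1+\sqrt8)^2v_\xi(N)\le15\,v_\xi(N)$.
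\end{proof}

\subsection{The spectrum of mM-MCMC}

Theorem~\ref{thm:corr} identifies the slowest relaxation rate. We now show that all the others are visible too. For $\theta\in\mathbb{R}^\ell$, consider the smoothed histogram bin
\[
f_\theta(x)=\exp\big(-|\xi(x)-\theta|^2\big).
\]

\begin{theorem}\label{thm:spec}
Assume that $h=\mu_0/\bar\mu_0$ is essentially bounded. Then, for Lebesgue-almost every $\theta$, the support of $\varrho_{f_\theta}$ equals the spectrum of $\K$ on $L^2_0$.
\end{theorem}

If $\mu_0\propto e^{-\beta A}$ and $\bar\mu_0\propto e^{-\beta\bar A}$, the hypothesis says that $\bar A-A$ is bounded above. It holds for continuous free energies on a compact $H$, and for all the free energies tested in~\cite{VS}. The weight $w$ may be unbounded. The theorem fails without the hypothesis (Section~\ref{subsec:ex4}), and it also fails if the second test uses Barker's rule (Section~\ref{subsec:ex3}).

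On $\ker\Pi$, the operator $\K$ turns out to be multiplication by $r$ plus a term that is triangular in the weight. As is customary for Volterra operators, we make that term small by a change of norm.

\begin{lemma}\label{lem:volt}
Assume that $h\le C$ almost everywhere, and let $\varepsilon>0$. There is a function $\psi:(0,\infty)\to(0,1]$ such that the norm $\norm g_\psi=\int|g|\,\psi(w)\,d\mu$ satisfies
\[
\norm{\K g-rg}_\psi\le\varepsilon\norm g_\psi\qquad\text{for all }g\in L^2(\mu)\text{ with }\Pi g=0 .
\]
\end{lemma}

\begin{proof}
Write $w=w(x)$ and $w'=w(x')$. By~\eqref{eq:sym}, the integral $\int w'g(x')\,Q(\xi(x),dx')$ converges absolutely for almost every $x$. It vanishes, because $\int wg\,d\bar\nu(\cdot|z')=0$ for almost every $z'\in H$. Using $\min\{w,w'\}=w'-(w'-w)^+$, we get
\[
w\,(\K g-rg)(x)=-\int(w'-w)^+g(x')\,Q(\xi(x),dx').
\]
Take absolute values, integrate against $\psi(w)\bar\mu(dx)$, and use~\eqref{eq:sym} again:
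\[
\norm{\K g-rg}_\psi\le\int|g(x')|\,\Psi(x')\,\mu(dx'),\qquad
\Psi(x')=\int\psi(w)\Big(1-\frac w{w'}\Big)^+Q(\xi(x'),dx).
\]
Choose $\psi(w)=\min\{1,w/t\}^k$ with $t=C/\varepsilon$ and an integer $k\ge1/\varepsilon$. If $w'\le t$, then
\[
\Psi(x')\le\psi(w')\max_{0\le s\le1}s^k(1-s)\le\varepsilon\,\psi(w').
\]
If $w'>t$, then $\psi(w')=1$ and $\Psi(x')\le t^{-1}\int w\,Q(\xi(x'),dx)\le C/t=\varepsilon$. In both cases $\Psi(x')\le\varepsilon\psi(w')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $O$ be an open interval containing a point $\lambda$ of the spectrum on $L^2_0$, and let $\mathcal{E}_O\subset L^2_0$ be its spectral subspace. We first show that $\Pi$ does not vanish on $\mathcal{E}_O$.

Suppose that it does. Then $\varrho_f(O)=0$ for all $f\in\F_\xi$, and Lemma~\ref{lem:rej} gives $\mu(r\in O)=0$. Choose $\delta>0$ with $[\lambda-\delta,\lambda+\delta]\subset O$, so that $|r-\lambda|\ge\delta$ almost everywhere. Take $g\ne0$ in the spectral subspace of $[\lambda-\delta/4,\lambda+\delta/4]$, and put $g_n=(\K-\lambda)^ng$. Each $g_n$ lies in $\mathcal{E}_O$, so $\Pi g_n=0$. Lemma~\ref{lem:volt} with $\varepsilon=\delta/2$ gives
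\[
\norm{g_{n+1}}_\psi\ge\norm{(r-\lambda)g_n}_\psi-\tfrac\delta2\norm{g_n}_\psi\ge\tfrac\delta2\norm{g_n}_\psi .
\]
Hence, for all $n$,
\[
(\delta/2)^n\norm g_\psi\le\norm{g_n}_\psi\le\norm{g_n}_2\le(\delta/4)^n\norm g_2 .
\]
This forces $g=0$, a contradiction.

So there is a $g\in\mathcal{E}_O$ with $\Pi g\ne0$. The function $\theta\mapsto\ip g{f_\theta}$ is the convolution of a Gaussian with the nonzero finite signed measure $\xi(g\mu)$. It is real analytic, and its Fourier transform shows that it is not identically zero. It therefore vanishes only on a null set, outside which $\varrho_{f_\theta}(O)>0$. Applying this to the countably many $O$ with rational endpoints, we see that the support of $\varrho_{f_\theta}$ contains the spectrum for almost every $\theta$. The reverse inclusion always holds.
\end{proof}

\section{Analytical illustrations}\label{sec:ex}

\paragraph{Model problem}
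In all examples, $H$ is a union of cells $[k,k+1)$, the state space is $\X=H\times\{1,2\}$, and $\xi(z,i)=z$. The macroscopic proposal selects a cell and then a uniform point in it. The ingredients $\bar\mu_0$, $q_0(\cdot|z)$, $\bar\nu$ and $w$ depend on $z$ only through its cell. We specify $w$ up to a constant, which defines $\mu$ through~\eqref{eq:w}. The operator $\K$ acts as a matrix on the functions of $(k,i)$, and as multiplication by $r$ on their orthogonal complement.

\subsection{The macroscopic sampler does not predict convergence}\label{subsec:ex1}

\paragraph{Setup}
Take cells $0,1,2$ and a constant $\bar\mu_0$. Cell $0$ proposes cell $0$ or $1$, cell $1$ proposes $0$ or $2$, and cell $2$ proposes $1$ or $2$, with equal probabilities. For $L>1$, let $w=1$ on cell $0$ and $w=L$ on cell $2$. On cell $1$, the reconstruction gives $w=L$ with probability $1/(L+1)$, and $w=1/L$ otherwise.

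\paragraph{Results}
The macroscopic sampler does not depend on $L$, and $r\le1/2$ everywhere. If $\bar\nu$ is replaced by the exact $\nu$, the weights of the cells become $(1,1,L)$. That chain regenerates in cell $2$ in two steps with probability at least $1/4$, so it too mixes in a time independent of $L$. The actual chain, however, leaves cell $0$ with probability $1/(L+1)$ per step, and this cell has mass $1/(L+2)$. Its mixing time is at least of order $L$. Neither the two ideal samplers nor the largest rejection probability show this slowdown, but the law of $Z_n$ does.

\subsection{The factor two is optimal}\label{subsec:ex2}

\paragraph{Setup}
Take cells $0,\dots,T$ with $T\ge3$. Cell $k$ proposes cell $\max\{k-1,0\}$ with probability $1-\delta$, and cell $\min\{k+1,T\}$ with probability $\delta$. Let $\bar\mu_0\propto(\delta/(1-\delta))^k$, so that $\alpha_{CG}=1$. The reconstruction draws $i$ uniformly. Put $w=3$ if $(k,i)=(0,2)$, and $w=1$ otherwise.

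\paragraph{Results}
As $\delta\to0$, the kernel converges uniformly in total variation, and $\mu$ converges as well. The limiting chain descends one cell per step and then stays in cell $0$. There $r=0$ for $i=1$ and $r=1/3$ for $i=2$. Hence $d_\xi(T)\to3^{-T}$. Started in cell $T$, the limiting chain has $i=2$ at time $T+m$ with probability $\frac34-\frac14\,3^{-m}$, against $\frac34$ in equilibrium. Taking $m=T-3$, $\varepsilon=4\cdot3^{-T}$ and $\delta$ small gives
\[
t_\xi(\varepsilon/2)\le T,\qquad t(\varepsilon)\ge2T-2 .
\]
Since $T$ is arbitrary, no factor below $2$ is possible in~\eqref{eq:tv}.

\subsection{The variance constant and the form of the reconstruction step}\label{subsec:ex3}

\paragraph{Setup}
Take a single cell. The reconstruction gives $i=2$ with probability $b$. The weights are $1$ for $i=1$ and $L>1$ for $i=2$.

\paragraph{Results}
We have $r=0$ for $i=1$ and $r=\kappa=(1-b)(1-1/L)$ for $i=2$. The event $\{i=2\}$ has mass $\pi=bL/(1-b+bL)$. Every $f\in\F_\xi$ has $\varrho_f=\Var(f)\,[(1-\pi)\delta_0+\pi\delta_\kappa]$, whereas $F=(-1)^i$ has $\varrho_F=4\pi(1-\pi)\delta_\kappa$. For $b=L^{-3/2}$ and $L\to\infty$, this gives
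\[
v_\xi(\infty)\sim2\sqrt L,\qquad V_\infty(F)\sim8\sqrt L .
\]
For fixed $L$, also $v_\xi(N)\to v_\xi(\infty)$. So both constants in Theorem~\ref{thm:var} must be at least $4$. Since $V_\infty(F)/\Var(F)\sim2L$, the theorem would be false if observables were normalised by their variance instead of their supremum.

Next take $b=1/2$ and $L=3$, and accept with Barker's probability $w(x')/(w(x)+w(x'))$. All macroscopic spectral measures are then carried by the values $3/8$ and $5/8$ of $r$. The centred version of $F$ is an eigenfunction with eigenvalue $1/2$. Theorem~\ref{thm:spec} thus depends on the Metropolis rule.

Finally, let $w$ be constant, and give the reconstruction a memory: it redraws $i$ with probability $\delta$ and keeps it otherwise. The $Z_n$ are then independent, while $i$ relaxes in a time of order $1/\delta$. The conclusions of all four theorems fail.

\subsection{A hidden eigenvalue for an unbounded free energy error}\label{subsec:ex4}

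\paragraph{Setup}
Take cells $k\ge0$ and a small $p>0$. Cell $k$ proposes cell $k+1$ with probability $p$, cell $k-1$ with probability $1/2$ if $k\ge1$, and itself with probability $s_k$, where $s_0=1/2$ and $s_k=1/4$ for $k\ge1$. All other proposals fall outside $H$ and are rejected. Let $\bar\mu_0\propto(2p)^k$, draw $i$ uniformly, and put $w=2^k4^{i-1}$. Then $\mu_0\propto(4p)^k$, and $h\propto2^k$ is unbounded.

\paragraph{Results}
The probabilities of an accepted move up, down and within the cell, indexed by the old and new values of $i$, are
\[
p\begin{pmatrix}1/2&1/2\\1/4&1/2\end{pmatrix},\qquad
\begin{pmatrix}1/8&1/4\\1/32&1/8\end{pmatrix},\qquad
s_k\begin{pmatrix}1/2&1/2\\1/8&1/2\end{pmatrix}.
\]
Hence $r(k,2)=\frac{11}{16}-\frac{3p}4$ for all $k$, $r(0,1)=\frac12-p$, and $r(k,1)=\frac38-p$ for $k\ge1$. Let $\sigma$ be the signed measure, uniform within cells, with mass $(8p/7)^k$ at $(k,1)$ and $-(8p/7)^k$ at $(k,2)$. Multiplying out gives
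\[
\sigma\K=\lambda\sigma,\qquad\lambda=\frac{11}{16}-\frac{25p}{28}.
\]
The density $g=d\sigma/d\mu$ lies in $L^2(\mu)$, since $\sum_k(8p/7)^{2k}(4p)^{-k}<\infty$. It is an eigenfunction with $\Pi g=0$.

In the orthonormal basis of normalised indicators of the pairs $(k,i)$, the entries of $\K$ are geometric means of forward and backward transition probabilities. As $p\to0$, this matrix converges in operator norm to a block diagonal one. The block $k=0$ has eigenvalues $1$ and $11/16$. The other blocks are identical and symmetric, with diagonal entries $1/2$ and $13/16$, so they have no eigenvalue between these two numbers. For small $p$, the spectrum of the matrix near $11/16$ therefore consists of one simple eigenvalue, which must be $\lambda$. Moreover, $\lambda$ is none of the three values of $r$. Thus $\lambda$ is an isolated simple eigenvalue of $\K$, and it lies in the support of no $\varrho_f$ with $f\in\F_\xi$.

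\section{Conclusion and outlook}\label{sec:concl}

For mM-MCMC with direct reconstruction, the reaction coordinate determines the convergence of the whole molecule. A poor reaction coordinate or a poor reconstruction can make the method slow, but the slowness then appears in the reaction coordinate itself. This supports the practice of assessing the method at the macroscopic level. The theorems concern laws, taken from the worst initial state or in equilibrium. They do not turn a single finite trajectory into a certificate of convergence.

Three questions remain. The best constant for the asymptotic variance lies between $4$ and $9$, and we have not determined it. For a discrete coarse-graining, identity~\eqref{eq:atom} fails, so the rejections may have to be recorded separately. Finally, indirect reconstruction~\cite{VS2} runs a short simulation from the current state and so retains some memory. Section~\ref{subsec:ex3} shows that a comparison for reconstructions with memory must depend on how much they retain.

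\appendix

\section{Relation between $\K$ and the projections $R_u$}\label{app}

We prove inequality~\eqref{eq:dir}, which was used for Theorem~\ref{thm:var}. For exact reconstruction, it follows from~\cite[Eq.~(11)]{AV}. For a general reconstruction, we write the Metropolis factor as a mixture of products,
\[
\min\{w,w'\}=\int_0^\infty w\one_{\{w\le t\}}\;w'\one_{\{w'\le t\}}\,\frac{dt}{t^2}.
\]
A related mixture is used to prove positivity in~\cite[Proposition~16]{AV}.

Fix $g\in L^2(\mu)$. Let $\nu_{z,t}$ be the measure $w\one_{\{w\le t\}}\bar\nu(\cdot|z)$, and let $h_t(z)$ be its mass. By~\eqref{eq:sym} and~\eqref{eq:K},
\[
\ip g{(I-\K)g}=\frac12\int_0^\infty\frac{dt}{t^2}\iint J(z,z')\iint\big(g(x)-g(x')\big)^2\,\nu_{z,t}(dx)\,\nu_{z',t}(dx')\,dz\,dz' .
\]
For a measurable set $E$, define
\[
U_z(E)=\min_{y\in\mathbb{R}}\int_E(g-y)^2\,w\,d\bar\nu(\cdot|z),
\]
which is finite for almost every $z$. The mean square difference of two independent random variables is at least the sum of their variances. Hence the inner double integral is at least
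\[
h_t(z')\,U_z(\{w\le t\})+h_t(z)\,U_{z'}(\{w\le t\}).
\]
By the symmetry of $J$,
\begin{equation}\label{eq:app}
\ip g{(I-\K)g}\ge\int_H\bar\mu_0(z)\int_0^\infty b_z(t)\,U_z(\{w\le t\})\,dt\,dz,
\end{equation}
where
\[
b_z(t)=\frac1{t^2}\int_{\{w\le t\}}w(x')\,Q(z,dx').
\]

It remains to change variables. Fubini's theorem gives $\int_s^\infty b_z(t)\,dt=a_z(s)$. The function $u_z(t)=1-a_z(t)$ is therefore nondecreasing and absolutely continuous, with derivative $b_z$ and limit $1$. On $\Sigma(z)$, we have $r=u_z(w)$.

Since $t^2b_z(t)$ is nondecreasing, $b_z(t)>0$ implies that $u_z$ is strictly increasing on $[t,\infty)$. For such $t$, the sets $\{w\le t\}$ and $\{r\le u_z(t)\}$ agree on $\Sigma(z)$. For $u<u_z(0)$, the set $\{r\le u\}$ does not meet $\Sigma(z)$. The substitution $u=u_z(t)$ thus gives
\[
\int_0^\infty b_z(t)\,U_z(\{w\le t\})\,dt=\int_0^1U_z(\{r\le u\})\,du .
\]
By the explicit formula for $R_u$, we have $\int_H\bar\mu_0(z)\,U_z(\{r\le u\})\,dz=\norm{R_ug}_2^2$. Inserting both identities into~\eqref{eq:app} proves~\eqref{eq:dir}. \qed

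\end{document}
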